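# Kernel Dimensionality Reduction for Separable Classes: Maximum Margin or Minimum Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

When the classes of a classification problem can be separated after projection, an open set of subspaces is effective for regression, and the population criterion of kernel dimensionality reduction (KDR) cannot choose among them. We study the choice made by the global minimizer of the empirical criterion, for Gaussian kernels and finitely many classes with regular compact supports. An obstacle problem in complex space assigns a barrier to each pair of classes, and we show that the kernel generalized variance is governed by the minimum spanning tree of these barriers. For a fixed regularization constant and a bounded kernel width $\sigma=n^{-o(1)}$, this gives a transition at a critical value of $\sigma^2\log n$. Above it, KDR asymptotically maximizes the weight of the tree; for fixed $\sigma$, this is an affine-invariant margin that depends only on the supports. Below it, with at most countably many exceptional values, KDR minimizes a volume, and the gap between the projected classes can tend to zero.

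## 1 Introduction

A common use of supervised dimensionality reduction is to find a view of the data in which the classes come apart. Given a sample of pairs $(X,Y)$, with $X\in\mathbb R^m$ and $Y$ a class label, one looks for an $m\times r$ matrix $B$ such that $Y$ and $X$ are conditionally independent given $U=B^TX$. The span of such a matrix is an *effective subspace*. The KDR method of Fukumizu, Bach and Jordan [1] estimates it by minimizing the *kernel generalized variance* (KGV, [2]), a normalized determinant of the empirical conditional covariance. The width $\sigma$ of the Gaussian kernel is gradually decreased during the optimization.

In one of the experiments of [1], KDR projects the three classes of the Wine data to a plane in which they are nonlinearly separable. This raises a question. If one projection makes the supports of the classes disjoint, so does every nearby projection, and the conditional covariance operator vanishes for all of them. *Which subspace does KDR then select, and does decreasing $\sigma$ change the answer?*

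Existing theory does not decide this. The consistency theorem of [3] concerns a trace criterion, and cannot distinguish between effective subspaces. Chen, Li, Liu and Ruan [4] recover a predictive subspace and its dimension under assumptions that identify it. Li and Ruan [5] study the population landscape of ridge regression with a learned linear map, and show that distant clusters approximately decouple. For linear classifiers, the analogous tie is broken by the usual geometric margin [6, 7], but that mechanism relies on the shape of a classification loss. KDR uses squared error, and its choice depends on the relative sizes of residuals that all tend to zero.

We compute these residuals, uniformly in $B$, when the classes have compact supports satisfying a cone condition and a lower bound on local mass (Theorem 5). For a fixed regularization constant and a bounded width $\sigma_n=n^{-o(1)}$, the limit points of the global minimizers are governed by $\tau=\lim\sigma_n^2\log n$. For separable classes there is a critical value $\tau_c\in(0,\infty)$.

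- For $\tau\ge\tau_c$, KDR maximizes the weight of a minimum spanning tree on the classes (Theorem 6). For $\tau=\infty$, which includes every fixed $\sigma$, this margin is affine-invariant, although the kernel is not.
- For $\tau<\tau_c$, the margin saturates. If $\tau=0$, or $\tau$ is outside a countable set, KDR minimizes a function of the volumes of neighborhoods of the projected classes (Theorem 7).

The closest mathematical precedents concern polynomials. In one variable, the error of approximating a piecewise constant function is governed by a critical value of a Green function [8, 9]. In several variables, the Green function is replaced by Siciak's extremal function [10]. Potential theory was applied to univariate Gaussian interpolation in [11]. We borrow the combination of plurisubharmonic envelopes and $\bar\partial$-estimates from the theory of Bergman kernels (see [12]), and our eigenvalue formula has the form of the Arrhenius law for simulated annealing [13]. To our knowledge, the selection problem has not been studied, and Theorems 5–7 are new.

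## 2 Kernel generalized variance for compactly supported classes

### 2.1 Dimensionality reduction and ridge regression

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $Y\in\{1,\dots,L\}$, $L\ge2$, and $\pi_a=P(Y=a)>0$. Let $A_a$ be the support of $X$ given $Y=a$. We assume the following throughout.

**(A1)** Each $A_a$ is compact, and is a union of convex sets that each contain a ball of a fixed radius $\rho>0$.

**(A2)** For some $c,\kappa>0$, we have $P(|X-\xi|\le t\mid Y=a)\ge ct^\kappa$ for all $a$, $\xi\in A_a$ and $t\le1$.

**(A3)** The $L\times L$ Gram matrix of the labels has eigenvalues in a fixed compact subset of $(0,\infty)$.

The first two conditions hold, for example, for densities bounded below on finite unions of convex bodies. The third holds for Gaussian label kernels of bounded width. The classes may be nonconvex or disconnected, and they may overlap unless stated otherwise.

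Let $\mathcal B=\{B\in\mathbb R^{m\times r}:B^TB=I\}$. Write $E_a=B^TA_a$ and $E=\bigcup_aE_a$, and fix $R_0\ge1$ with $|X|\le R_0$. We call $B$ *separating* if the $E_a$ are pairwise disjoint.

Let $\mathcal H_\sigma$ be the RKHS of $\exp(-|x-x'|^2/2\sigma^2)$ on $\mathbb R^r$. Let $K_U,K_Y$ be the centered Gram matrices, and put $P_U=K_U(K_U+\varepsilon I)^{-1}$ and $P_Y=K_Y(K_Y+\varepsilon I)^{-1}$. The objective in Eq. (18) of [1] is
$$\mathrm{KGV}_n(B)=\det(I-P_YP_U^2P_Y).$$
We denote any global minimizer on $\mathcal B$ by $\hat B_n$. It is convenient to use the parameters
$$\lambda=\varepsilon/n,\qquad \ell=\log(1/\lambda),\qquad \tau=\sigma^2\ell,\qquad N=\ell+\sigma^{-2}=(1+\tau)/\sigma^2 .$$
For an arbitrary constant $\sigma_0$, we consider the range
$$\sigma\le\sigma_0,\qquad \ell\ge2,\qquad N\le n^{1/(5\kappa)}.\tag{1}$$
For fixed $\sigma$ and $\varepsilon$, we have $N\sim\log n$. In Section 2, the positive constants $c,C$ depend only on the distribution, $r$, $\sigma_0$ and (A3). Constants and powers of $\sigma^{\pm1}$ and $1+\tau$ can be absorbed into a factor $N^C$.

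For $v\in\mathbb R^L$, define
$$J_\lambda(v)=\min_{f\in\mathcal H_\sigma,\ \alpha\in\mathbb R}\ \frac1n\sum_{i=1}^n\big(f(U_i)+\alpha-v_{Y_i}\big)^2+\lambda\|f\|^2.\tag{2}$$
This is a quadratic form on $\mathbb R^L$ modulo constants. It equals $\lambda\mathbf v^T(K_U+\varepsilon I)^{-1}\mathbf v$, where $\mathbf v$ is the centered version of $(v_{Y_i})_i$. Let $\nu_1(\lambda)\ge\dots\ge\nu_{L-1}(\lambda)$ be its eigenvalues relative to the empirical variance $|\mathbf v|^2/n$.

Almost surely for large $n$, the range $\mathcal Y$ of $K_Y$ is the $(L-1)$-dimensional space of the vectors $\mathbf v$, and $cnI\le K_Y\le CnI$ on $\mathcal Y$. Let $\mu_1\ge\dots\ge\mu_{L-1}$ be the eigenvalues of $I-P_YP_U^2P_Y$ on $\mathcal Y$, so that $\mathrm{KGV}_n=\prod_j\mu_j$. We have
$$I-P_YP_U^2P_Y=(I-P_Y^2)+P_Y(I-P_U^2)P_Y,\qquad \frac{2\varepsilon}{t+2\varepsilon}\le1-\frac{t^2}{(t+\varepsilon)^2}\le\frac{2\varepsilon}{t+\varepsilon}\quad(t\ge0).$$
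Since $(1+C\lambda)^{-1}I\le P_Y^2\le I$ on $\mathcal Y$, the min-max principle gives
$$(1+C\lambda)^{-1}\nu_j(2\lambda)\le\mu_j\le2\nu_j(\lambda)+C\lambda.\tag{3}$$

We use two descriptions of $\mathcal H_\sigma$. The first is the Fourier formula
$$\|f\|^2=(2\pi\sigma^2)^{-r/2}(2\pi)^{-r}\int|\hat f(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi.\tag{4}$$
For the second, write $z=x+iy\in\mathbb C^r$ and set
$$\|F\|_\sigma^2=(\pi\sigma^2)^{-r}\int_{\mathbb C^r}|F|^2e^{-2|y|^2/\sigma^2}.$$
By [14], each $f\in\mathcal H_\sigma$ has an entire extension with $\|f\|_\sigma=\|f\|$ and $|f(z)|\le\|f\|e^{|y|^2/\sigma^2}$. Conversely, if $F$ is entire and $\|F\|_\sigma<\infty$, then $\operatorname{Re}F|_{\mathbb R^r}$ belongs to $\mathcal H_\sigma$ and has norm at most $\|F\|_\sigma$.

### 2.2 An obstacle problem and barriers between classes

For $\tau>0$, call a plurisubharmonic (psh) function $u$ on $\mathbb C^r$ *admissible* if
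$$u\le0\ \text{ on }E,\qquad u(x+iy)\le\tau+2|y|^2\ \text{ everywhere}.$$
Let $W_\tau=W_{B,\tau}$ be the supremum of the admissible functions. The *barrier* between two classes is
$$d_{ab}(B,\tau)=\inf_\gamma\max_{z\in\gamma}W_\tau(z),$$
where $\gamma$ ranges over paths in $\mathbb C^r$ from $E_a$ to $E_b$. A real segment shows that $0\le d_{ab}\le\tau$. Let $d_1\le\dots\le d_{L-1}$ be the edge weights of a minimum spanning tree of the complete graph with weights $d_{ab}$. The *margin* of $B$ is
$$\Gamma_\tau(B)=d_1+\dots+d_{L-1}.$$

Siciak's extremal function $V_E$ is the supremum of the psh functions with $u\le0$ on $E$ and $u\le\log^+|z|+O(1)$. We define $d_{ab}(B,\infty)$ and $\Gamma_\infty(B)$ by using $V_E$ in place of $W_\tau$. Since $V_{TE}\circ T=V_E$ for every invertible affine map $T$, these quantities are affine invariants of the projected classes.

We recall two facts from [15]. First, let $u_0$ be psh on $\mathbb C^r$ and $u_1$ be psh on an open set $O$, with $\limsup u_1\le u_0$ at $\partial O$. Then replacing $u_0$ by $\max(u_0,u_1)$ on $O$ gives a psh function. We refer to this as *gluing*. Second, $V_{[0,1]^r}(z)=\max_jV_{[0,1]}(z_j)$, where
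$$V_{[0,1]}(\zeta)=\log\big|2\zeta-1+2\sqrt{\zeta(\zeta-1)}\big|\le2\operatorname{arsinh}\sqrt{|\zeta|}.$$

By (A1), each $x\in E_a$ lies in a convex subset of $E_a$ containing a ball of radius $\rho$. Choose orthonormal coordinates in which the center of this ball is $x+te_1$, with $t\ge0$. The parallelepiped with vertex $x$ and edges $(te_1+\rho e_j)/r$ lies in $E_a$. It is mapped onto $[0,1]^r$ by an affine map with Lipschitz constant at most $C$. The formula for the cube and Markov's inequality on $[0,1]$ therefore give, for all $B$ and all polynomials $p$,
$$V_E\le C\sqrt{\operatorname{dist}(\cdot,E)},\qquad V_E\le\log^+|z|+C,\qquad \max_{E_a}|\partial_jp|\le C(\deg p)^2\max_{E_a}|p|.\tag{5}$$

**Lemma 1.** *The function $W$ has the following properties.*

*(a) $W_\tau(z)\ge\min\{\tau,\,2\operatorname{dist}(z,E)^2\}$.*

*(b) If $|z-z'|\le\delta$ and $\|B-B'\|\le\delta\le1$, then*
$$W_{B,\tau}(z)\le(1+\delta)W_{B',\tau}(z')+C(1+\tau)\sqrt\delta.$$
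*Also, $0\le W_{\tau'}-W_\tau\le\tau'-\tau$ for $\tau\le\tau'$. Hence $W$ and the barriers are jointly continuous, and $W_\tau$ is admissible.*

*(c) As $\tau\to\infty$, $\frac{\log\tau}{2\tau}d_{ab}(B,\tau)\to d_{ab}(B,\infty)$ uniformly in $B$.*

*Proof.* (a) For real $x_0$, the pluriharmonic function $\min\{\tau,2\operatorname{dist}(x_0,E)^2\}+2|y|^2-2|x-x_0|^2$ is admissible. Evaluate it at $x_0+iy$.

(b) Let $u$ be admissible for $B$, let $R>R_0$, and put $M=(\tau+2R^2)/\log(R/R_0)$. Gluing $u/M$ to $\log(|z|/R_0)$ on $\{|z|<R\}$ produces a competitor for $V_E$. Thus
$$W_\tau\le\frac{\tau+2R^2}{\log(R/R_0)}\,V_E\qquad\text{on }\{|z|<R\}.\tag{6}$$
We now use a translation argument, as in [16]. By Eqs. (5) and (6) with $R=R_0+2$, the function $u(\cdot+z-z')$ is at most $C(1+\tau)\sqrt\delta$ on the projected classes of $B'$. Everywhere, it is at most
$$\tau+2(|y|+\delta)^2\le(1+\delta)(\tau+2|y|^2)+4\delta.$$
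Subtracting $C(1+\tau)\sqrt\delta$ and dividing by $1+\delta$ makes it admissible for $B'$, which proves the first inequality. The second holds because subtracting $\tau'-\tau$ turns a function admissible for $\tau'$ into one admissible for $\tau$. Continuity of the barriers follows by extending paths with short segments. Finally, a continuous supremum of psh functions is psh.

(c) By Eq. (5), for $\tau\ge1$ every competitor $u$ for $V_E$ satisfies $u\le\frac12\log\tau+C_0+|z|^2/(2\tau)$, with a constant $C_0\ge1$. Put $\beta=\tau/(\frac12\log\tau+C_0)$. Then $\beta u+|y|^2-|x|^2$ is admissible, so $W_\tau\ge\beta V_E-|x|^2$. Together with Eq. (6) for $R^2=\tau/\log\tau$, this shows that $\frac{\log\tau}{2\tau}W_\tau\to V_E$, uniformly in $B$ and on bounded sets.

The function $V_E$ is uniformly bounded on real segments between classes, while $V_E\ge\log(|z|/R_0)$. For $V_E$, and for $W_\tau$ with $\tau$ large, a path that reaches a sufficiently large fixed sphere is therefore worse than a segment. Only paths in a fixed ball matter, and the claim follows. ∎

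Since $(1+\tau)/N=\sigma^2$, part (b) implies, for $N\ge2$,
$$W_\tau(z)\le W_\tau(z')+C\sigma^2\qquad\text{if }|z-z'|\le2N^{-2}\text{ and }W_\tau(z')\le\tau.\tag{7}$$

Let $O(\tau)=\{W_\tau<\tau\}$. By part (a), this open set lies within distance $\sqrt{\tau/2}$ of $E$. Let $O_a(\tau)$ be the union of its components that meet $E_a$.

**Lemma 2.** *We have $O(\tau)=\bigcup_aO_a(\tau)$. If $\tau<\tau'$, then $\overline{O_a(\tau)}\subset O_a(\tau')$ and*
$$W_\tau\ge\frac{\tau}{\tau'}W_{\tau'}+2\Big(1-\frac\tau{\tau'}\Big)|y|^2.\tag{8}$$

*Proof.* If a component missed $E$, gluing the constant $\tau$ to $W_\tau$ on that component would give a larger admissible function. The right side of Eq. (8) is admissible for $\tau$, which proves that inequality.

For the inclusion, it suffices to show $\overline{O(\tau)}\subset O(\tau')$. For nonreal points this follows from Eq. (8). Let $x_1\in\overline{O(\tau)}$ be real, take $z_0=x_0+iy_0\in O(\tau)$ close to $x_1$, and define
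$$u(z)=W_{\tau'}(z+x_1-z_0)-2|y-y_0|^2+2|y|^2-(\tau'-\tau).$$
The added terms are affine, so $u$ is psh, and $u\le\tau+2|y|^2$. By Lemma 1(b), $u\le0$ on $E$ if $z_0$ is close enough to $x_1$. Hence $u(z_0)\le W_\tau(z_0)<\tau$, which gives $W_{\tau'}(x_1)<\tau'$. ∎

### 2.3 Kernel generalized variance and minimum spanning trees

A good fit to the labels is almost constant on each class, so its gradient is small on $E$. The next lemma propagates this smallness along complex paths.

**Lemma 3.** *Almost surely for all large $n$, the following holds for all $B$, all $v$, and all parameters in the range (1). Suppose that the objective in Eq. (2) is at most $J$ at $(f,\alpha)$. If $z$ is joined to $E_a$ by a path in the ball of radius $R_0+\sqrt\tau$ on which $W_\tau\le h\le\tau$, then*
$$|f(z)+\alpha-v_a|^2\le N^Ce^{h/\sigma^2}J.$$

*Proof.* We may assume $J>0$. Let $R=R_0+1$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $k=\lceil\ell/2+e^2R^2/\sigma^2\rceil\le CN$. Cauchy's estimate on the ball of radius $eR$ gives, for $|z|\le R$,
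$$|f(z)-p(z)|\le\|f\|e^{e^2R^2/\sigma^2}\sum_{j>k}e^{-j}\le\sqrt\lambda\,\|f\|\le\sqrt J .$$
Put $q=p+\alpha-v_a$, and let $M=\max_{E_a}|q|$ be attained at $B^T\xi$, with $\xi\in A_a$. By Eq. (5), the derivatives of $q$ of order $j$ are bounded on $E_a$ by $(CN^2)^jM$. Taylor's formula then gives $|q|\ge M/2$ within distance $cN^{-2}$ of $B^T\xi$.

By (A2), the event $\{Y=a,\ |X-\xi|\le cN^{-2}\}$ has probability at least $c'N^{-2\kappa}\ge c'n^{-2/5}$. Balls form a Vapnik–Chervonenkis class, so almost surely the empirical frequencies of all such events have uniform error $O(\sqrt{\log n/n})$. For large $n$, therefore,
$$cN^{-2\kappa}M^2\le\frac1n\sum_{Y_i=a}q(U_i)^2\le4J.$$
Applying Eq. (5) to $q$ and Cauchy's estimate to $f-p$, we obtain
$$|f+\alpha-v_a|^2+|\nabla f|^2\le N^CJ\quad\text{on }E_a,\text{ for every }a.\tag{9}$$

Let $\eta=1/N$. We have $\|f\|^2\le Je^{\tau/\sigma^2}$, and Cauchy's estimate with radius $\eta$ yields
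$$|\partial_jf(z)|^2\le N^CJ\exp\big((1+\eta)(\tau+2|y|^2)/\sigma^2\big).$$
With Eq. (9), this shows that $\frac{\sigma^2}{1+\eta}\log\big(|\partial_jf|^2/(N^CJ)\big)$ is admissible or identically $-\infty$. Hence
$$|\nabla f|^2\le N^CJe^{(1+\eta)W_\tau/\sigma^2}\quad\text{on }\mathbb C^r.$$
Take a grid of closed cubes of diameter $N^{-2}$. At most $N^C$ of them meet the path, and their union is connected. On this union $W_\tau\le h+C\sigma^2$ by Eq. (7). Since $\eta h/\sigma^2\le1$, we have $|\nabla f|^2\le N^CJe^{h/\sigma^2}$ there. Summing the oscillations of $f$ over the cubes and using Eq. (9) completes the proof. ∎

The opposite bound rests on Hörmander's theorem [17, Theorem 4.4.2]. It states that if $\varphi$ is psh on $\mathbb C^r$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial w=g$ has a solution with
$$\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

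**Lemma 4.** *Let $\sigma\le\sigma_0$ and $\tau\ge2\sigma^2$. Let $\psi$ be smooth on $\mathbb C^r$ and holomorphic within distance $N^{-2}$ of $E$, with $\bar\partial\psi$ compactly supported. Then there is an entire function $F$ such that*
$$\max_E|F-\psi|^2+e^{-\tau/\sigma^2}\|F-\psi\|_\sigma^2\le N^CD,\qquad D=\int|\bar\partial\psi|^2\exp\Big(\frac{|z|^2}{1+\tau}-\frac{W_\tau}{\sigma^2}\Big).$$

*Proof.* The function $\varphi=(1-1/N)W_\tau/\sigma^2+(|y|^2-|x|^2)/(1+\tau)$ is psh. From $W_\tau\le\tau+2|y|^2$ we get
$$\frac{W_\tau}{\sigma^2}-1-\frac{|z|^2}{1+\tau}\ \le\ \varphi\ \le\ \frac{\tau+2|y|^2}{\sigma^2}-\frac{|z|^2}{1+\tau}.$$
By the left inequality, there is $w$ with $\bar\partial w=\bar\partial\psi$ and $\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le eD$. The function $F=\psi-w$ is entire. The right inequality, with $(1+|z|^2)^2e^{-|z|^2/(1+\tau)}\le C(1+\tau)^2$, gives the bound on $\|w\|_\sigma$. Within distance $N^{-2}$ of $E$, the function $w$ is holomorphic, and $\varphi\le C$ by Eq. (7). The mean value inequality gives the bound on $E$. ∎

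**Theorem 5.** *Assume (A1)–(A3). Almost surely for all large $n$, simultaneously for all $B\in\mathcal B$ and all parameters in the range (1),*
$$N^{-C}e^{-d_j(B,\tau)/\sigma^2}\le\mu_j\le N^Ce^{-d_j(B,\tau)/\sigma^2}\qquad(1\le j<L).$$
*The same bounds hold for $\nu_j(\lambda)$. In particular,*
$$\log\mathrm{KGV}_n(B)=-\Gamma_\tau(B)/\sigma^2+O(\log N).\tag{10}$$

*Proof.* Apply Lemma 3 to the minimizer in Eq. (2) and a path from $E_a$ to $E_b$. If $d_{ab}<\tau$, use paths whose heights decrease to $d_{ab}$; they lie in the required ball by Lemma 1(a). Otherwise use a real segment. With Eq. (9), this gives
$$e^{-d_{ab}/\sigma^2}(v_a-v_b)^2\le N^CJ_\lambda(v).\tag{11}$$

Next let $S$ be a nonempty proper set of labels, and put $h=\min_{a\in S,b\notin S}d_{ab}$. We claim that
$$J_\lambda(1_S)\le N^Ce^{-h/\sigma^2}.\tag{12}$$
By Eq. (7), $W_\tau\le C_1\sigma^2$ within distance $2N^{-2}$ of $E$. If $h\le C_1\sigma^2$, the claim follows from $J_\lambda(1_S)\le1$.

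Otherwise, let $O$ be the union of the components of $\{W_\tau<h\}$ that meet some $E_a$ with $a\in S$. It contains the $2N^{-2}$-neighborhoods of these classes and, by the definition of $h$, misses those of the others. Let $\psi$ be a mollification of $1_O$ at radius $N^{-2}$. Then $\psi=1_S(a)$ within distance $N^{-2}$ of $E_a$.

On the support of $\psi$ we have $|z|^2\le C(1+\tau)$, so $\|\psi\|_\sigma\le N^C$. The form $\bar\partial\psi$ is bounded by $CN^2$ and is supported within distance $N^{-2}$ of $\partial O$, where $W_\tau\ge h-C\sigma^2$ by Eq. (7). Thus $D\le N^Ce^{-h/\sigma^2}$ in Lemma 4. Taking $f=\operatorname{Re}F$ and $\alpha=0$ gives $J_\lambda(1_S)\le N^C(e^{-h/\sigma^2}+\lambda)$. Since $\lambda=e^{-\tau/\sigma^2}$ and $h\le\tau$, Eq. (12) follows.

Now fix a minimum spanning tree. For each edge $e=(a,b)$, put $\nabla_ev=v_a-v_b$, and let $S_e$ be the side containing $a$ when $e$ is removed. Minimality implies that $e$ is a lightest edge across this cut. Up to a constant, $v=\sum_e(\nabla_ev)1_{S_e}$. As $\sqrt{J_\lambda}$ is a seminorm, Eqs. (11) and (12) give
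$$N^{-C}\sum_ee^{-d_e/\sigma^2}(\nabla_ev)^2\le J_\lambda(v)\le N^C\sum_ee^{-d_e/\sigma^2}(\nabla_ev)^2 .$$
The empirical variance of $v_Y$ is comparable to $\sum_e(\nabla_ev)^2$. The min-max principle therefore proves the bounds on $\nu_j(\lambda)$. Those on $\mu_j$ follow from Eq. (3), because $\nu_j(2\lambda)\ge\nu_j(\lambda)$ and $\lambda\le e^{-d_j/\sigma^2}$. ∎

For fixed $\sigma$ and $\varepsilon$, Theorem 5 determines the KGV of every projection up to a power of $\log n$.

## 3 Subspaces selected by KDR

We now let the parameters depend on $n$, write $\tau_n=\sigma_n^2\ell_n$, and use $\tau$ for its limit.

### 3.1 Wide kernels and maximum margin

**Theorem 6.** *Assume (A1)–(A3) and (1), with $\ell_n\to\infty$ and $\tau_n\to\tau\in(0,\infty]$. Almost surely, every limit point of $\hat B_n$ maximizes $\Gamma_\tau$ on $\mathcal B$. If $\sigma$ and $\varepsilon$ are fixed, then $\tau=\infty$, and almost surely*
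$$-\frac{\log\log n}{2\log n}\,\log\mathrm{KGV}_n(B)\to\Gamma_\infty(B)\qquad\text{uniformly in }B.$$

*Proof.* If $\tau<\infty$, then $\sigma_n^2\log N_n=(1+\tau_n)(\log N_n)/N_n\to0$. By Eq. (10) and Lemma 1(b), $-\sigma_n^2\log\mathrm{KGV}_n\to\Gamma_\tau$ uniformly.

If $\tau=\infty$, then $\tau_n\le\sigma_0^2\ell_n$, and eventually $N_n\le2\ell_n$. Eq. (10) and Lemma 1(c) give, uniformly,
$$-\frac{\log\tau_n}{2\ell_n}\log\mathrm{KGV}_n=\frac{\log\tau_n}{2\tau_n}\Gamma_{\tau_n}+O\Big(\frac{\log^2\ell_n}{\ell_n}\Big)\to\Gamma_\infty.$$
In both cases the limit is continuous on the compact set $\mathcal B$, so limit points of $\hat B_n$ maximize it. ∎

With fixed parameters, the limiting criterion thus depends neither on $\sigma$ and $\varepsilon$ nor on the class probabilities and densities. The optimal spaces of linear features are also unchanged by an invertible linear transformation of $X$.

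### 3.2 Narrow kernels and minimum volume

The margin $\Gamma_\tau$ cannot exceed $(L-1)\tau$. For $0<\tau<\infty$, let $\mathcal B_\tau$ be the set of matrices that attain this value. Equivalently, all barriers equal $\tau$, or the sets $O_a(\tau)$ are pairwise disjoint. By Lemma 2, $\mathcal B_\tau$ decreases with $\tau$.

Suppose that a separating matrix exists, and define
$$\tau_c=\sup\{\tau:\mathcal B_\tau\ne\emptyset\}.$$
By Lemma 1(a), $B\in\mathcal B_\tau$ whenever the projected classes are at least $\sqrt{2\tau}$ apart, so $\tau_c>0$. By Lemma 1(c), $\tau_c<\infty$. For $\tau<\tau_c$, all of $\mathcal B_\tau$ is tied in Theorem 6, and a finer estimate is needed.

Let $\omega_a(B,\tau)$ be the Lebesgue measure of $O_a(\tau)\cap\mathbb R^r$. For $\tau=0$, put $\omega_a(B,0)=|E_a|$, and let $\mathcal B_0$ be the closure of the set of separating matrices. Define
$$\Psi_\tau(B)=\frac{\prod_a\omega_a(B,\tau)}{\sum_a\omega_a(B,\tau)},\qquad\Psi^*(\tau)=\inf_{\mathcal B_\tau}\Psi_\tau .$$
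The ratio increases in each $\omega_a$. Hence $\Psi^*$ is nondecreasing on $[0,\tau_c)$ and has at most countably many discontinuities.

**Theorem 7.** *Assume (A1)–(A3) and (1), and suppose that a separating matrix exists. Let $\ell_n\to\infty$, $\log N_n=o(\ell_n)$ and $\tau_n\to\tau\in[0,\tau_c)$. Almost surely, every limit point $B$ of $\hat B_n$ lies in $\mathcal B_\tau$ and satisfies $\Psi_\tau(B)\le\Psi^*(\tau+)$.*

*If $\Psi^*$ is right-continuous at $\tau$, which is always the case at $\tau=0$, then almost surely every limit point minimizes $\Psi_\tau$ on $\mathcal B_\tau$, and*
$$\min_{\mathcal B}\mathrm{KGV}_n\sim\Big(\frac{2\lambda_n}{(2\pi\sigma_n^2)^{r/2}}\Big)^{L-1}\frac{\Psi^*(\tau)}{\prod_a\pi_a}.$$

*Proof.* We omit the index $n$ from $\sigma,\lambda,\ell,N$. Put $g_n=\lambda(2\pi\sigma^2)^{-r/2}$. Since $\sigma\to0$, we have $\lambda=o(g_n)$.

For positive weights $\omega$, let $Q_\omega(v)=\min_\alpha\sum_a\omega_a(v_a-\alpha)^2$. In the coordinates $v_L=0$, this form has determinant $\prod_a\omega_a/\sum_a\omega_a$. The empirical variance converges to $Q_\pi$, whose determinant is $\prod_a\pi_a$.

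*Upper bound.* Fix $\tau<\tau_1<\tau_2<\tau_3<\tau_c$ and $B\in\mathcal B_{\tau_3}$. Put $\Omega_a=O_a(\tau_3)\cap\mathbb R^r$ and $\omega_a=|\Omega_a|$. Fix $v$, normalized so that $Q_\omega(v)=\sum_a\omega_av_a^2$. Constants in this step may depend on these choices.

Let $\theta=1-\tau_1/\tau_2$. Let $G$ be the convolution of $\sum_av_a1_{\Omega_a}$ with the Gaussian density of covariance $(\sigma^2/\theta)I$. By Eq. (4),
$$\lambda\|G\|^2\le g_nQ_\omega(v).$$
Write $s_a(x)=\operatorname{dist}(x,\mathbb R^r\setminus\Omega_a)$. The complex translates of the Gaussian density have integral one, so a Gaussian tail bound gives
$$|G(z)-v_a|^2\le C\exp\big(\theta(|y|^2-s_a(x)^2/2)/\sigma^2\big).$$
By Lemma 2, there are smooth cutoffs $\chi_a$, compactly supported in $O_a(\tau_3)$ and equal to one near $\overline{O_a(\tau_2)}$. The continuous function $|y|^2+s_a(x)^2/2$ is positive on $\operatorname{supp}\chi_a$. Consequently,
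$$|G-v_a|^2\le Ce^{(2\theta|y|^2-c)/\sigma^2}\quad\text{on }\operatorname{supp}\chi_a.\tag{13}$$

Set $\psi=G+\sum_a\chi_a(v_a-G)$. Then $\psi=v_a$ on $O_a(\tau_2)$, and $\|\psi-G\|_\sigma\to0$ by Eq. (13). The support of $\bar\partial\chi_a$ misses every $O_b(\tau_2)$, so $W_{\tau_2}\ge\tau_2$ there by Lemma 2. Eq. (8) then gives $W_{\tau_1}\ge\tau_1+2\theta|y|^2$ on this support.

Apply Lemma 4 with the parameter $\tau_1$. By Eq. (13), $D\le Ce^{-(\tau_1+c)/\sigma^2}$, while the lemma loses only a power of $1/\sigma$. Since $\lambda\ge e^{-\tau_1/\sigma^2}$ eventually, we obtain an entire $F$ with
$$\max_{E_a}|F-v_a|^2=o(\lambda),\qquad\|F-G\|_\sigma\to0.$$
Thus $\limsup J_\lambda(v)/g_n\le Q_\omega(v)$ for each $v$. These are nonnegative forms in finite dimension, so $J_\lambda\le(1+o(1))g_nQ_\omega$. Use Eq. (3), optimize over $B$, and let $\tau_3\downarrow\tau$. This gives
$$\limsup\frac{\mathrm{KGV}_n(\hat B_n)}{(2g_n)^{L-1}}\le\frac{\Psi^*(\tau+)}{\prod_a\pi_a}.\tag{14}$$

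*Lower bound.* Pass to a subsequence along which $\hat B_n\to B$. By Eq. (14), $\mathrm{KGV}_n(\hat B_n)\le N^C\lambda^{L-1}$. Every barrier is at most $\tau_n$, and the tree contains a lightest edge, so Eq. (10) implies
$$d_{ab}(\hat B_n,\tau_n)\ge\tau_n(1-C\eta_n^2)\quad(a\ne b),\qquad\eta_n=\sqrt{(\log N)/\ell}\to0.$$
In particular, $\hat B_n$ is eventually separating. It follows that $B\in\mathcal B_\tau$, by continuity of the barriers if $\tau>0$ and by definition if $\tau=0$.

Let $\Omega_a^n$ consist of the real points in the components of $\{W_{\hat B_n,\tau_n}<\tau_n(1-\eta_n)\}$ that meet $\hat B_n^TA_a$. These sets are uniformly bounded and, for large $n$, pairwise disjoint. Let $(f,\alpha)$ attain $J=J_{2\lambda}(v)$. Lemma 3 gives, on $\Omega_a^n$ and uniformly in $v$,
$$|f+\alpha-v_a|^2\le N^Ce^{-\eta_n\ell}J/\lambda=o(1)\,J/g_n,$$
because $\eta_n\ell/\log N\to\infty$. On the other hand, Eq. (4) gives $J\ge2g_n\|f\|^2_{L^2(\mathbb R^r)}$. By the triangle inequality in $L^2(\bigcup_a\Omega_a^n)$,
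$$J_{2\lambda}\ge(2-o(1))\,g_nQ_{\omega^n},\qquad\omega_a^n=|\Omega_a^n|.$$

We claim that $\liminf\omega_a^n\ge\omega_a(B,\tau)$. If $\tau>0$, each point of $O_a(\tau)\cap\mathbb R^r$ is joined to $E_a$ by a path on which $W_\tau<\tau$. By Lemma 1(b) it belongs to $\Omega_a^n$ eventually, and Fatou's lemma applies. If $\tau=0$, the claim follows from $\Omega_a^n\supset\hat B_n^TA_a$ and the continuity of $B\mapsto|B^TA_a|$, proved below. Eq. (3) now gives, along the subsequence,
$$\liminf\frac{\mathrm{KGV}_n(\hat B_n)}{(2g_n)^{L-1}}\ge\frac{\Psi_\tau(B)}{\prod_a\pi_a}.$$
Together with Eq. (14), this proves the assertions about limit points and the minimum.

*The endpoint $\tau=0$.* The map $B\mapsto|B^TA_a|$ is upper semicontinuous by compactness. By (A1), $B^T\operatorname{int}A_a$ has positive lower density at every point of $E_a$. It therefore has full measure in $E_a$, by Lebesgue's density theorem. If $x=B^T\xi$ with $\xi\in\operatorname{int}A_a$, then for $B'$ near $B$ the point $\xi+B'(x-B'^T\xi)$ lies in $A_a$ and projects to $x$ under $B'$. Fatou's lemma gives lower semicontinuity.

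Thus $\Psi_0$ is continuous, and $\Psi^*(0)$ is its infimum over separating matrices. For each such matrix, Lemma 1(a) gives $\omega_a(B,\tau)\to|E_a|$ as $\tau\downarrow0$. Hence $\Psi^*(0+)=\Psi^*(0)$. ∎

### 3.3 Examples

**Two ellipsoids.** Let $r=1$, and let the two supports be $\{\xi:(\xi\mp\Delta)^T\Sigma^{-1}(\xi\mp\Delta)\le1\}$, with $\Delta^T\Sigma^{-1}\Delta>1$. The distributions on them are arbitrary subject to (A2). A unit vector $B$ is separating exactly when
$$q=|B^T\Delta|\big/\sqrt{B^T\Sigma B}>1 .$$
In that case, after rescaling, $E=\{x:q-1\le|x|\le q+1\}$ and $V_E(z)=\frac12V_{[(q-1)^2,(q+1)^2]}(z^2)$. Every path between the classes crosses the imaginary axis. The origin minimizes $V_E$ on that axis and maximizes it on the real gap, so the barrier is $V_E(0)=\frac12\log q$. We obtain
$$\Gamma_\infty(B)=\tfrac12\log^+q,\qquad\Psi_0(B)=\sqrt{B^T\Sigma B}.$$

For fixed $\sigma$ and $\varepsilon$, KDR therefore converges to the line through $\Sigma^{-1}\Delta$. This is Fisher's formula, with the centers and shape of the supports in place of the means and covariance.

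When $\tau=0$ in Theorem 7, KDR minimizes $B^T\Sigma B$ on $\mathcal B_0$. A minimizer with $q>1$ would be a local minimum of this quadratic form on the sphere, and hence a minor axis. If no minor axis is separating, every limit point has $q=1$, and *the gap between the projected classes tends to zero*. For $\Sigma=\operatorname{diag}(4,1)$ and $\Delta=(3,0)^T$, a fixed width selects the direction $(1,0)$. At $\tau=0$ the possible limits are $(1,\pm\sqrt5)$, about $66^\circ$ away.

**Complex paths are necessary.** Let $r=2$, and let the projected classes be the two components of
$$E=\{x:|x_1^2-x_2^2-1|\le\delta,\ |x_2|\le1\},\qquad 0<\delta<\tfrac12 .$$
Every real path between them meets $x_1=0$. There the competitor $\frac12\log(|z_1^2-z_2^2-1|/\delta)$ shows that $V_E\ge\frac12\log(1/\delta)$.

The classes are also joined by the curve $z(\zeta)=\frac12(\zeta+\zeta^{-1},\zeta-\zeta^{-1})$ with $|\zeta|=1$. Since $z([1,2])\subset E$, each competitor $u$ for $V_E$ yields a competitor $\frac12\big(u(z(\zeta))+\log|\zeta/2|\big)$ for $V_{[1,2]}$, the singularity at $0$ being removable. Hence $V_E(z(\zeta))\le\log2+2V_{[1,2]}(\zeta)$ on the unit circle. As $\delta\to0$, the barrier stays bounded while the height of the best real path diverges.

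## 4 Extension to other criteria and to variable selection

The trace and the largest eigenvalue are mentioned in [1] as alternatives to the determinant, and the criterion of [3] is $\operatorname{Tr}[K_Y(K_U+\varepsilon I)^{-1}]$. These lead to a different margin.

**Corollary 8.** *Under the assumptions of Theorem 6, minimize the trace or the largest eigenvalue of the matrix $\hat\Sigma_{YY|U}$ of [1], or the criterion of [3]. Almost surely, every limit point of the global minimizers maximizes $\min_{a\ne b}d_{ab}(B,\tau)$.*

*Proof.* We have $\hat\Sigma_{YY|U}=(K_Y+\varepsilon I)(I-P_YP_U^2P_Y)(K_Y+\varepsilon I)\ge\varepsilon^2I$. On $\mathcal Y^\perp$ this matrix equals $\varepsilon^2I$, whatever $B$ is. On $\mathcal Y$, its trace and largest eigenvalue are comparable to $n^2\mu_1$. The criterion of [3] is comparable to $\nu_1(\lambda)/\lambda$. Since $d_1=\min_{a\neq b}d_{ab}$, Theorem 5 and the proof of Theorem 6 apply. ∎

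By Lemma 1(a) and Eq. (6), the smallest barrier is positive exactly when $B$ is separating. These criteria therefore have separating limit points whenever a separating matrix exists. Under the assumptions of Theorem 6, the same holds for the determinant when $L=2$. For $L\ge3$ the determinant maximizes a sum of barriers, and we do not assert that every term is positive at the maximum.

Because the convergence is uniform, Theorem 6 also applies to minimization over a closed subset of $\mathcal B$. In particular, it covers the exhaustive variable selection of [1]. Suppose that $\sigma$ and $\varepsilon$ are fixed, and that one set of $r$ variables uniquely maximizes $\Gamma_\infty$. Then almost surely this set is selected for all large $n$, whatever units are used for the variables.

## 5 Conclusion

For separable classes, conditional independence leaves the effective subspace undetermined, and regularization makes the choice. For Gaussian kernels and regular compact supports, we have described that choice through one obstacle problem. Its barriers determine the selected subspace for wide kernels, and the volumes of its sublevel sets determine it for narrow ones. Decreasing the kernel width can thus change the target of KDR as well as the difficulty of the optimization.

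Our results concern global minimizers at the final width, and do not describe the trajectory of gradient descent. At the exceptional values of $\tau$ in Theorem 7 we prove only the bound by $\Psi^*(\tau+)$. Also, $\sigma^2\log n$ grows slowly, so Eq. (10) is a more precise description than its affine-invariant limit. The corresponding questions for unbounded supports and for noiseless continuous responses remain open.

## References

[1] K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimensionality reduction for supervised learning. *Advances in NIPS* 16, 2004.

[2] F. R. Bach and M. I. Jordan. Kernel independent component analysis. *JMLR* 3, 2002.

[3] K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimension reduction in regression. *Ann. Statist.* 37, 2009.

[4] Y. Chen, Y. Li, K. Liu and F. Ruan. A theory of feature learning in kernel models. arXiv:2310.11736.

[5] Y. Li and F. Ruan. A variational analysis of kernel learning with learnable linear transformations. arXiv:2502.11665.

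[6] S. Rosset, J. Zhu and T. Hastie. Margin maximizing loss functions. *Advances in NIPS* 16, 2004.

[7] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

[8] W. H. J. Fuchs. On the degree of Chebyshev approximation on sets with several components. *Izv. Akad. Nauk Armyan. SSR* 13, 1978.

[9] A. Eremenko and P. Yuditskii. Polynomials of the best uniform approximation to sgn(x) on two intervals. arXiv:1008.3765.

[10] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS* 105, 1962.

[11] R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43, 2005.

[12] R. Berman. Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.* 58, 2009.

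[13] R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

[14] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

[15] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[16] J. B. Walsh. Continuity of envelopes of plurisubharmonic functions. *J. Math. Mech.* 18, 1968.

[17] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
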